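# Minimax Regret of Safe Online Convex Optimization with Heavy-Tailed Observation Noises

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe online convex optimization (SOCO), in which every action must obey unknown linear constraints, and the constraint values are observed with a noise that has only a finite $(1+\epsilon)$-th moment. The best known regret bound, due to Yang et al. (2025), is $O(T^{c_\epsilon})$ with $c_\epsilon=(1+\epsilon)/(1+2\epsilon)$. We determine the minimax regret in both the horizon $T$ and the dimension $d$, up to logarithmic factors. Let $\nu=\epsilon/(1+\epsilon)$. The minimax regret is $d^{1/2+\nu}T^{1/(1+\epsilon)}$ against the usual adaptive adversary, and $(d^{1/2+\nu}T)^{c_\epsilon}$ against an adversary who also sees the current action. If the noise follows a fixed, unknown and possibly asymmetric distribution, these rates drop to $d\sqrt T+T^{\min\{1/(1+\epsilon),\,2/3\}}$ and $(dT)^{2/3}$. We also determine what is possible without prior information on the noise. In that case the optimal order is $T^{2/3}$ for a fixed distribution, and linear in general.

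## Introduction

In online convex optimization (OCO), a player repeatedly picks an action $x_t$ from a convex set $\mathcal X\subseteq\mathbb R^d$ and pays a convex loss $c_t(x_t)$ chosen by an adversary. Performance over $T$ rounds is measured by the regret
$$R(T)=\sum_{t=1}^Tc_t(x_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tc_t(x).$$
If $\mathcal X$ is known, online gradient descent (OGD) attains $O(\sqrt T)$ regret (Zinkevich 2003).

In safety-critical applications, however, $\mathcal X$ often depends on parameters that must be learned. Chaudhary and Kalathil (2022) formalized this as SOCO. The set is defined by unknown linear constraints, the player sees noisy constraint values, and all actions must be feasible with high probability. For sub-Gaussian noises they obtained $\tilde O(T^{2/3})$ regret, which Hutchinson, Chen, and Alizadeh (2025) reduced to $\tilde O(d\sqrt T)$.

Yang et al. (2025) allowed noises with only a finite $(1+\epsilon)$-th moment, $\epsilon\in(0,1]$, and proved an $O(T^{c_\epsilon})$ bound. They gave no lower bound, and they asked whether prior information on the noise can be avoided.

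In this paper, we determine the minimax regret of their problem. It depends on whether the adversary moves *simultaneously* with the player or is *reactive*, that is, sees $x_t$ before choosing $c_t$. It also depends on whether the noise distribution may change. Let $\sigma\ge1$ be the ratio of the noise scale to the safety gap. The rates are as follows, up to logarithmic factors and capped at $T$.

| Noise | Simultaneous adversary | Reactive adversary |
|---|---|---|
| General | $\sigma d^{1/2+\nu}T^{1/(1+\epsilon)}$ | $(\sigma d^{1/2+\nu}T)^{c_\epsilon}$ |
| Fixed distribution | $\sigma d\sqrt T+\min\{\sigma T^{1/(1+\epsilon)},(\sigma T)^{2/3}\}$ | $(\sigma dT)^{2/3}$ |

*Table 1: Minimax regret of SOCO with heavy-tailed noises.*

The exponent $c_\epsilon$ can thus be lowered for every $\epsilon$ against a simultaneous adversary, and in particular for every fixed loss sequence. Against a reactive adversary with general noise, we show that it cannot be lowered, and we obtain the optimal dependence on $d$.

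For a fixed noise distribution and a simultaneous adversary, heavy tails add only a dimension-free term, whose exponent stops growing at $\epsilon=1/2$. For example, when $\epsilon=1/4$, the previous bound $T^{5/6}$ becomes $T^{4/5}$ for general noise and $T^{2/3}$ for i.i.d. noise.

## Related Work

We discuss two lines of work and identify the ideas that we take from each.

### Optimization with Safety Constraints

Unknown safety constraints have been studied in Gaussian process optimization (Sui et al. 2015), offline convex optimization (Usmanova, Krause, and Kamgarpour 2019), and linear bandits (Amani, Alizadeh, and Thrampoulidis 2019). With adversarial losses and sub-Gaussian noises, $\tilde O(\sqrt T)$ regret was obtained by Hutchinson, Chen, and Alizadeh (2025) and by Sridharan and Yoo (2024). The former work assumes a simultaneous adversary and full information on the losses. It achieves $\tilde O(d\sqrt T)$ with an inefficient algorithm and $\tilde O(d^{3/2}\sqrt T)$ with an efficient one.

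Our Algorithm 2 follows that work's design. It runs Hedge over OGD experts on convex pieces of an optimistic set, shrinks the proposed action until it is safe, and restarts by the determinant rule of Abbasi-Yadkori, Pál, and Szepesvári (2011). Our Algorithm 3 samples the most uncertain safe action, in the spirit of Sui et al. (2015).

### Learning with Heavy-tailed Noises

Following Bubeck, Cesa-Bianchi, and Lugosi (2013), regret $\tilde O(dT^{1/(1+\epsilon)})$ was obtained for linear bandits by truncation and median of means (Shao et al. 2018), and by Huber regression (Huang et al. 2023; Wang et al. 2025). Combining these estimators with optimistic SOCO algorithms suggests the same bound for SOCO. This exceeds our rate by a power of $d$ whenever $\epsilon<1$. For bandits with a known action set and independent noises, Tajdini, Scarlett, and Jamieson (2025) used experimental design to reach the factor $d^{1/2+\nu}$, and proved a lower bound with the factor $d^{2\nu}$.

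Our estimator is a one-pass Huber update like that of Wang et al. (2025). It uses a different clipping level and uncertainty weights of the kind introduced by He et al. (2022).

Symmetry is known to remove the price of heavy tails in bandits (Zhong et al. 2021). For asymmetric noise in offline regression, Takeuchi, Bengio, and Kanamori (2002) and Wang et al. (2021) first fit a robust model and then correct its bias. This idea underlies our Theorem 3. Our lower bounds use Gaussian priors, as do Rusmevichientong and Tsitsiklis (2010), and rare large observations, as do Bahadur and Savage (1956) and Bubeck, Cesa-Bianchi, and Lugosi (2013).

## Preliminaries

We fix the notation, state the problem, and recall the existing guarantee.

### Notations

We write $[K]=\{1,\dots,K\}$, $\|x\|_A=\sqrt{x^\top Ax}$, and $x(i)$ for the $i$-th entry of $x$. The Euclidean projection onto $\mathcal K$ is $\Pi_{\mathcal K}$, and $\psi_\tau(r)=\max\{-\tau,\min\{r,\tau\}\}$ is the clipping function. Let $p=1+\epsilon$ and $\nu=\epsilon/p$, so that $1/p=1-\nu$ and $c_\epsilon=1/(1+\nu)$. In our results, $O$ and $\Omega$ hide absolute constants, and $\tilde O$ also hides logarithmic factors.

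### Problem Setting

The safe set is $\mathcal X=\{x\in\mathbb R^d:\theta^\top x\le b\}$, where $b\in\mathbb R^m$ is known and $\theta\in\mathbb R^{d\times m}$ is not. After playing $x_t$, the player observes $y_t=\theta^\top x_t+\omega_t$ and may evaluate $c_t$ and its gradient at points of $\mathcal X$. A run is *safe* if $x_t\in\mathcal X$ for all $t$.

A simultaneous adversary may choose $c_t$ using all earlier rounds, but not the player's random draw in round $t$. A reactive adversary may also use $x_t$. We let $\mathrm E_t$ and $\mathbb P_t$ condition on the earlier rounds and on the player's choice in round $t$.

The next four assumptions come from Yang et al. (2025). Their constants are known to the player unless we say otherwise.

**Assumption 1.** *Every $c_t$ is convex, with $\|\nabla c_t\|\le G$ on $\mathcal X$.*

**Assumption 2.** *Every $x\in\mathcal X$ has $\|x\|\le L$, and every column of $\theta$ has $\|\theta_i\|\le L_\theta$.*

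**Assumption 3.** *An action $x^s$ and its value $b^s=\theta^\top x^s$ are known, and $\Delta^s=\min_i(b(i)-b^s(i))>0$.*

**Assumption 4.** *For all $t$ and $i$, $\mathrm E_t[\omega_t(i)]=0$ and $\mathrm E_t|\omega_t(i)|^{p}\le c$.*

Yang et al. also bound the raw moments of $y_t$, which we do not need. The second row of Table 1 uses one more assumption, which holds for i.i.d. noises.

**Assumption 5.** *For each $i$, the law of $\omega_t(i)$ under $\mathbb P_t$ is a fixed unknown distribution.*

We normalize the problem by moving $x^s$ to the origin and replacing $y_t(i)$ with $(y_t(i)-b^s(i))/(b(i)-b^s(i))$. From now on,
$$\mathcal X=\{x:a_i^\top x\le1,\ \forall i\in[m]\}\subseteq\mathcal B:=\{x:\|x\|\le2L\},\qquad y_t(i)=a_i^\top x_t+\omega_t(i).$$
Here $\|a_i\|\le S:=L_\theta/\Delta^s$ and $\mathrm E_t|\omega_t(i)|^p\le\sigma^p$, where $\sigma:=\max\{1,c^{1/p}/\Delta^s\}$. A safe action, such as $0$, contributes at most $2GL$ to the regret. For a confidence level $\delta\in(0,1)$, we set
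$$\ell=\log(8mT/\delta),\qquad D=\ell^2+2(d+1)\log(2+T+2TLS)=\tilde O(d).$$

### SOMM and SOTM

The two algorithms of Yang et al. (2025) explore randomly near $x^s$ for $T_0$ rounds. They then estimate $\theta$ by median of means (SOMM) or truncation (SOTM), and run OGD on a conservative set. The regret is $O(T_0+TT_0^{-\nu})$, which is $O(T^{c_\epsilon})$ for $T_0\approx T^{c_\epsilon}$. In the analysis of SOTM, the second term carries an explicit factor of at least $d^{3/2}$, a factor $L_\theta$, and a constant that depends on the polytope.

## Main Results

We first give a sharper estimator of the constraints. We then present the algorithms built on it, followed by matching lower bounds.

### Revisiting the Estimation of Constraints

Algorithm 1 processes the data of $n$ rounds. It estimates $a_i$ together with an offset $\mu(i)$, which will absorb the clipping bias under Assumption 5. Its other inputs are a clipping level $\tau$, an accuracy $\zeta$, and a guess $\hat\mu\in\mathbb R^m$ of the offsets with an error bound $\xi>0$.

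> **Algorithm 1: Clipped Recursive Estimation**
>
> **Input:** $n,\tau,\zeta,\hat\mu,\xi$
>
> **Initialization:** $\kappa=\zeta\sqrt D$, $\ \lambda=\sqrt D/(200\zeta n)$, $\ V_1=\frac19\operatorname{diag}(S^{-2}I_d,\xi^{-2})$, $\ \hat\vartheta_{1,i}=(0,\hat\mu(i))\in\mathbb R^{d+1}$
>
> For $t=1,\dots,n$, on receiving $(x_t,y_t)$:
> 1. Set $\phi_t=(x_t,1)$, $\ s_t=\|\phi_t\|_{V_t^{-1}}$, and $w_t=\lambda/\max\{s_t,\kappa\}$.
> 2. Set $V_{t+1}=V_t+w_t\phi_t\phi_t^\top$.
> 3. Set $\hat\vartheta_{t+1,i}=\hat\vartheta_{t,i}+w_t\,\psi_\tau\big(y_t(i)-\hat\vartheta_{t,i}^\top\phi_t\big)V_{t+1}^{-1}\phi_t$ for all $i\in[m]$.

Under Assumption 4 alone, we use the inputs
$$\tau=16\sigma(n/D)^{1-\nu},\qquad\zeta=16\sigma(D/n)^\nu,\qquad\hat\mu=0,\qquad\xi=1/T.\tag{1}$$

Let $\hat a_{t,i}$ consist of the first $d$ entries of $\hat\vartheta_{t,i}$. Let $M_t$ be the square root of the upper left $d\times d$ block of $V_t^{-1}$, and define the width $|x|_t=\|M_tx\|=\|(x,0)\|_{V_t^{-1}}$. We define a conservative set $\mathcal P_t$ and a map $\operatorname{sh}_t:\mathcal B\to\mathcal P_t$ by
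$$h_t(x)=\max\{0,\max_i\hat a_{t,i}^\top x\}+|x|_t,\qquad\mathcal P_t=\{x\in\mathcal B:h_t(x)\le1\},\qquad\operatorname{sh}_t(z)=\frac{z}{\max\{1,h_t(z)\}}.$$

Our algorithms also use a finite set $\mathcal U\subset\mathbb R^d$ such that
$$\|v\|\le\max_{u\in\mathcal U}u^\top v\le\rho\|v\|\quad\text{for all }v.\tag{2}$$
We allow two choices, both of which satisfy $\log|\mathcal U|\le D$.

- A $1/2$-net of the unit sphere, scaled by $2$, has $|\mathcal U|\le5^d$ and $\rho=2$. This choice gives Table 1.
- The set $\{\pm\sqrt d\,e_1,\dots,\pm\sqrt d\,e_d\}$ has $\rho=\sqrt d$. This choice needs only $2d$ convex programs per round.

### Our Algorithm Based on Optimism

Against a simultaneous adversary, no separate exploration phase is needed. Each $u\in\mathcal U$ defines an optimistic version of the constraints, and Hedge selects among OGD experts for these versions. The second term of $f_t(u)$ below compensates an expert for being shrunk. As a result, we pay only for the uncertainty of actions that are actually played.

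> **Algorithm 2: Optimistic SOCO with Clipping**
>
> Run Algorithm 1 alongside, and let $\eta_1=(L/G)\sqrt{D/n}$ and $\eta_2=D/(GL\sqrt n)$. For $t=1,\dots,n$:
> 1. If $t=1$ or $\det V_t>2\det V_j$, start a new phase. Set $j=t$, let $\pi_t$ be uniform on $\mathcal U$, and for each $u$ set $z_t^u=0$ and $\mathcal K_u=\{z\in\mathcal B:\hat a_{j,i}^\top z-u^\top M_jz\le1,\ \forall i\}$.
> 2. Let $x_t^u=\operatorname{sh}_j(z_t^u)$. Draw $u_t\sim\pi_t$ and play $x_t=x_t^{u_t}$.
> 3. Let $f_t(u)=c_t(x_t^u)-G\|z_t^u-x_t^u\|$.
> 4. Set $\pi_{t+1}(u)\propto\pi_t(u)e^{-\eta_2f_t(u)}$ and $z_{t+1}^u=\Pi_{\mathcal K_u}\big(z_t^u-\eta_1\nabla c_t(x_t^u)\big)$.

**Theorem 1.** *Let Assumptions 1–4 hold and let the adversary be simultaneous. Run Algorithm 2 with $n=T$ and the inputs (1), or always play $0$ if $T<D$. With probability at least $1-\delta$, the run is safe and*
$$R(T)=O\big(\rho\,GL\,\sigma D^{1/2+\nu}\,T^{1/(1+\epsilon)}\big).$$

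**Remark.** The exponent $1/(1+\epsilon)$ is smaller than $c_\epsilon$ for every $\epsilon\in(0,1]$. With $\epsilon=1$ and $\rho=2$, the sub-Gaussian rate $\tilde O(d\sqrt T)$ holds under finite variance alone.

### Our Algorithm Based on Adaptive Exploration

A reactive adversary can punish the random draw in Algorithm 2, so we explore first. Unlike SOMM and SOTM, we explore the whole conservative set and update that set in every round.

> **Algorithm 3: SOCO with Adaptive Exploration**
>
> 1. For $t=1,\dots,n$, play $x_t\in\operatorname{argmax}_{x\in\mathcal P_t}\max_{u\in\mathcal U}u^\top M_tx$ and update Algorithm 1.
> 2. Choose $j\in\operatorname{argmin}_{t\in[n]}|x_t|_t$.
> 3. In the remaining rounds, run OGD on $\mathcal P_j$ from $0$ with step size $2L/(G\sqrt T)$.

**Theorem 2.** *Let Assumptions 1–4 hold and let the adversary be reactive. Run Algorithm 3 with $n=\lceil(\sigma D^{1/2+\nu}T)^{c_\epsilon}\rceil$ and the inputs (1), or always play $0$ if $n>T$. With probability at least $1-\delta$, the run is safe and*
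$$R(T)=O\big(\rho\,GL\,(\sigma D^{1/2+\nu}T)^{c_\epsilon}\big).$$

**Remark.** Like SOMM and SOTM, Algorithm 3 uses the loss only through $\nabla c_t(x_t)$. With $\rho=2$, it replaces the factor $d^{3/2}$ by $\tilde O(d^{1/2+\nu})$. Its bound contains no constant depending on the polytope and is only logarithmic in $L_\theta$.

### Our Algorithms Based on Offset Calibration

Under Assumption 5, clipping shifts all observations of a constraint by the same amount. We can therefore clip at a constant level,
$$\tau=16\sigma,\qquad\zeta=16\sigma\sqrt{D/n},\tag{3}$$
and estimate the shift separately in one of two ways.

- **Baseline calibration.** Play $0$ for $k$ rounds, and let $\hat\mu(i)$ solve $\sum_{t=1}^k\psi_\tau(y_t(i)-\hat\mu(i))=0$. Set $\xi=32\sigma\sqrt{\ell/k}$.
- **Residual calibration.** After a run of Algorithm 2 with parameters $n$ and $\kappa$, let $\tau'=3\sigma(n/\ell)^{1/p}$ and set
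$$\hat\mu(i)=-\frac1n\sum_{t=1}^n\psi_{\tau'}\big(y_t(i)-\hat\vartheta_{t,i}^\top\phi_t\big),\qquad\xi=401\kappa+9\sigma(\ell/n)^\nu.$$

If there are no data yet, or if $\xi>2\sigma$, we use the default $\hat\mu=0$, $\xi=2\sigma$. The proof of the next theorem gives the schedules that combine these steps with Algorithms 2 and 3.

**Theorem 3.** *Under Assumptions 1–5, there are algorithms that, with probability at least $1-\delta$, are safe and satisfy the following bounds.*

1. *Against a simultaneous adversary,*
$$R(T)=\tilde O\Big(\rho\,GL\big(\sigma d\sqrt T+\min\{\sigma T^{1/(1+\epsilon)},(\sigma T)^{2/3}\}\big)\Big).$$
2. *Against a reactive adversary, $R(T)=\tilde O\big(\rho\,GL(\sigma dT)^{2/3}\big)$.*
3. *Without knowledge of $\epsilon$ and $c$, part 2 still holds, and part 1 holds with $(\sigma T)^{2/3}$ in place of the minimum.*

**Remark.** The noise need not be symmetric or have a density. While $c_\epsilon\to1$ as $\epsilon\to0$, the exponent here never exceeds $2/3$.

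### Lower Bounds

The hard instances have linear losses and
$$d\ge2,\qquad m=2d,\qquad G=L=2,\qquad L_\theta=\sqrt d,\qquad\Delta^s=1.\tag{4}$$
Rescaling the actions and losses gives the factor $GL$ in general.

**Theorem 4.** *Fix the parameters (4), $T$, $\epsilon$, $\sigma\ge1$, and one of the four settings of Table 1. Let $\mathcal R$ be its entry in the table. For every algorithm, there is an instance of that setting on which, with probability at least $1/100$, the run is unsafe or*
$$R(T)=\Omega\big(J^{-1/2}\min\{T,\mathcal R\}\big).$$
*Here $J=1/\nu+\log(100d)$ for general noise, and $J=1$ for a fixed distribution.*

**Remark.** For each fixed $\epsilon$, this matches Theorems 1 and 2 and parts 1 and 2 of Theorem 3, with $\rho=2$, up to logarithmic factors. In the hard instances, safe actions have $\mathrm E_t|y_t(i)|^p\le(3\sigma)^p$. Hence the raw moment condition of Yang et al. (2025) holds as well.

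**Theorem 5.** *Fix the parameters (4), and consider an algorithm that is not given $c$.*

1. *Suppose it is safe with probability at least $0.9$ whenever Assumptions 1–5 hold for some finite $c$. Then for every $\sigma\ge1$, there is an instance with Gaussian noise on which $R(T)=\Omega(\min\{T,(\sigma T)^{2/3}\})$ with probability at least $1/2$.*
2. *Suppose it is safe with probability at least $0.9$ whenever Assumptions 1–4 hold for some finite $c$. Then there is a noiseless instance on which $R(T)\ge T/5$ with probability at least $1/2$.*

**Remark.** Together with part 3 of Theorem 3, this answers the adaptivity question of Yang et al. (2025). Adaptation to an unknown moment bound is impossible in their general model. For a fixed distribution it is possible, and the optimal order is $T^{2/3}$.

## Analysis

We prove the theorems in order. When the inputs of Algorithm 1 are computed from earlier rounds, we argue conditionally on those rounds. To keep all quantities defined on failure events, we extend each $c_t$ to a convex $G$-Lipschitz function on $\mathbb R^d$. On the success events below, losses are evaluated only in $\mathcal X$.

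### Proof of Theorem 1

Call the inputs of Algorithm 1 *valid* if the following two conditions hold. First,
$$D\le n\le T,\qquad\zeta\ge\sqrt{D/n},\qquad2+6\xi\le\tau\le\zeta n/D.$$
Second, there is a fixed $\mu\in\mathbb R^m$ with $\|\hat\mu-\mu\|_\infty\le\xi$ such that, for all $t$ and $i$, the variable $\bar\omega=\omega_t(i)-\mu(i)$ satisfies
$$\mathbb P_t(|\bar\omega|\le\tau/2)\ge\tfrac34,\qquad|\mathrm E_t\psi_\tau(\bar\omega)|\le\zeta,\qquad\mathrm E_t\psi_\tau(\bar\omega)^2\le\zeta^2n/D.\tag{5}$$

For $D\le n\le T$, the inputs (1) are valid with $\mu=0$. Indeed, $\tau=\zeta n/D\ge16\sigma$ and $(\sigma/\tau)^p\le D/n$. Markov's inequality gives the first part of (5). The other parts follow from $|\mathrm E_t\psi_\tau(\bar\omega)|\le\tau(\sigma/\tau)^p$ and $\mathrm E_t\psi_\tau(\bar\omega)^2\le\tau^2(\sigma/\tau)^p$.

**Lemma 1.** *Let the inputs be valid, and suppose that each $x_t$ lies in $\mathcal P_j$ for some $j\le t$. Then, on every sample path,*
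$$\log\frac{\det V_{n+1}}{\det V_1}\le D,\qquad\sum_{t=1}^ns_t\le401\kappa n,\qquad\sum_{t=1}^n|x_t|_t\le(401\kappa+3\xi)n.\tag{6}$$
*Moreover, let $\vartheta_i=(a_i,\mu(i))$. With probability at least $1-me^{-\ell}$,*
$$\|\hat\vartheta_{t,i}-\vartheta_i\|_{V_t}\le1\quad\text{for all }t\in[n],\ i\in[m].\tag{7}$$

*Proof.* Since $V_t$ increases, $|x_t|_t\le1$. Also, $s_t$ differs from $|x_t|_t$ by at most $\|(0,1)\|_{V_1^{-1}}=3\xi$. Hence $s_t\le\tau/2$. The definitions and $D\ge\ell^2$ give
$$w_ts_t\le\lambda,\qquad w_t\zeta^2\le\frac1{200n},\qquad\lambda\tau\le\frac1{200\ell},\qquad w_ts_t^2\le\frac1{400\ell}.\tag{8}$$

Note that $\zeta\ge\tau/T\ge\max\{1,\xi\}/T$. Every eigenvalue of $V_1^{-1/2}V_{n+1}V_1^{-1/2}$ is therefore at most
$$1+\sum_tw_t\|\phi_t\|_{V_1^{-1}}^2\le1+\frac{9(4L^2S^2+\xi^2)}{200\zeta^2}\le(1+T+2TLS)^2.$$
This proves the first bound in (6). Its left side equals $\sum_t\log(1+w_ts_t^2)\ge\frac12\sum_tw_ts_t^2$. Since $s_t\le\kappa+w_ts_t^2/\lambda$, we get
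$$\sum_ts_t\le\kappa n+2D/\lambda=401\kappa n.$$
The last bound in (6) follows from $|x_t|_t\le s_t+3\xi$.

To prove (7), fix $i$ and let $\Phi_t=\|\vartheta_i-\hat\vartheta_{t,i}\|_{V_t}^2$, so that $\Phi_1\le2/9$. Consider a round with $\Phi_t\le1$, and write
$$w=w_t,\qquad s=s_t,\qquad r=(\vartheta_i-\hat\vartheta_{t,i})^\top\phi_t,\qquad\Psi=\psi_\tau(r+\bar\omega).$$
Then $|r|\le s\le\tau/2$, and $\Psi$ is the clipped residual in the update. Expanding the square and using $V_{t+1}\succeq V_t$ gives
$$\Phi_{t+1}-\Phi_t\le wr^2+Z,\qquad Z:=-2wr\Psi+w^2s^2\Psi^2.$$
By (8), $|Z|\le2\lambda\tau+(\lambda\tau)^2\le1/(2\ell)$.

Since clipping is $1$-Lipschitz, $Q:=\mathrm E_t\Psi^2\le2\zeta^2n/D+2r^2$. Using (8) and the value of $\lambda$, we obtain
$$wQ\le\frac3{200\ell},\qquad w^2s^2Q\le\frac2{200^2n}+\frac{wr^2}{200}.\tag{9}$$
Clipping is monotone and is the identity on $[-\tau,\tau]$, so
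$$r\big(\Psi-\psi_\tau(\bar\omega)\big)\ge r^2\mathbf 1_{\{|\bar\omega|\le\tau/2\}}.$$
By (5), $\mathrm E_t[r\Psi]\ge\frac34r^2-|r|\zeta$. Together with $2|r|\zeta\le r^2/4+4\zeta^2$, this yields
$$\mathrm E_tZ\le-\tfrac54wr^2+\frac1{50n}+w^2s^2Q.$$
For the second moment, we have
$$2\ell\,\mathrm E_tZ^2\le16\ell\,w^2r^2Q+4\ell(\lambda\tau)^2w^2s^2Q\le\tfrac{48}{200}wr^2+w^2s^2Q.$$
When we add these bounds and apply (9), the terms in $wr^2$ cancel:
$$wr^2+\mathrm E_tZ+2\ell\,\mathrm E_tZ^2\le\frac1{50n}+\frac4{200^2n}\le\frac1{40n}.$$

Recall that $e^x\le1+x+x^2$ for $|x|\le1$. It follows that $\exp\big(2\ell(\Phi_t-\frac{t-1}{40n})\big)$, stopped when $\Phi_t$ first exceeds $1$, is a supermartingale. The probability of stopping by round $n$ is thus at most $\exp\big(-2\ell(1-\frac1{40}-\frac29)\big)\le e^{-\ell}$. A union bound over $i$ completes the proof. ∎

On the event (7), the Cauchy–Schwarz inequality gives
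$$|(\hat a_{t,i}-a_i)^\top x|\le|x|_t\ \text{ for all }x,\qquad\text{and hence}\qquad\mathcal P_t\subseteq\mathcal X.\tag{10}$$

Next, we bound the cost of shrinking. Let $z\in\mathcal B$ satisfy $\max_i\hat a_{j,i}^\top z\le1+\rho'|z|_j$ for some $\rho'\ge0$, and let $x=\operatorname{sh}_j(z)$. Then
$$\|z-x\|\le2L(1+\rho')|x|_j.\tag{11}$$
This is trivial if $h:=h_j(z)\le1$. Otherwise, dividing $h\le1+(1+\rho')|z|_j$ by $h$ gives $1-1/h\le(1+\rho')|x|_j$, and $\|z-x\|=(1-1/h)\|z\|$.

**Lemma 2.** *Let the inputs be valid and the adversary simultaneous. With probability at least $1-(m+1)e^{-\ell}$, Algorithm 2 satisfies (7), is safe, and has*
$$\sum_{t=1}^n\big(c_t(x_t)-c_t(x^*)\big)\le O\big(\rho GL\,n(\kappa+\xi)\big)\quad\text{for all }x^*\in\mathcal X.$$

*Proof.* We use two standard bounds over $N$ rounds.

- OGD started at $0$, with step size $\eta$ and linear losses of norm at most $G$, has regret at most $\|x^*\|^2/(2\eta)+\eta G^2N/2$ against any $x^*$ in its domain (Zinkevich 2003).
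- Hedge with rate $\eta$, when each round's losses lie in an interval of length $H$, has mixture regret at most $\log|\mathcal U|/\eta+\eta H^2N/8$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2).

Here $H=4GL$, because $|f_t(u)-c_t(0)|\le G\|x_t^u\|+G\|z_t^u-x_t^u\|=G\|z_t^u\|$.

Assume (7), so that the run is safe by (10). Fix $x^*\in\mathcal X$ and a phase of length $N$ that starts in round $j$. By (2), some $u\in\mathcal U$ has $u^\top M_jx^*\ge|x^*|_j$, and then $x^*\in\mathcal K_u$ by (10). For this $u$, convexity gives
$$f_t(u)-c_t(x^*)\le\nabla c_t(x_t^u)^\top(x_t^u-x^*)-G\|z_t^u-x_t^u\|\le\nabla c_t(x_t^u)^\top(z_t^u-x^*).$$
Let $\bar f_t=\sum_{u'}\pi_t(u')f_t(u')$. By the two standard bounds, the sum of $\bar f_t-c_t(x^*)$ over the phase is at most
$$2L^2/\eta_1+\eta_1G^2N/2+D/\eta_2+2\eta_2G^2L^2N.$$
By (6), there are at most $1+D/\log2\le2D$ phases. Hence $\sum_{t=1}^n(\bar f_t-c_t(x^*))\le9GLD\sqrt n$.

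The function $f_t$ is fixed before $u_t$ is drawn. By the Azuma–Hoeffding inequality, with probability at least $1-e^{-\ell}$,
$$\sum_t\big(f_t(u_t)-\bar f_t\big)\le4GL\sqrt{n\ell}.$$

Finally, within a phase, $V_j\preceq V_t$ and $\det V_t\le2\det V_j$. Therefore $V_t\preceq2V_j$ and $|x_t|_j\le\sqrt2|x_t|_t$. Every $z_t^u$ satisfies the hypothesis of (11) with $\rho'=\rho$, so
$$\sum_t\big(c_t(x_t)-f_t(u_t)\big)=G\sum_t\|z_t^{u_t}-x_t\|\le4\sqrt2\,\rho GL(401\kappa+3\xi)n.$$
Adding the three bounds and using $D\sqrt n\le\kappa n$ proves the lemma. ∎

For the inputs (1), $\kappa=16\sigma D^{1/2+\nu}n^{-\nu}$. Lemma 2 with $n=T$ thus proves Theorem 1 when $T\ge D$. Otherwise, $R(T)\le2GLT\le2GLD^\nu T^{1-\nu}$. ∎

### Proof of Theorem 2

Consider Algorithm 3 with any valid inputs, and assume (7). The run is safe by (10). By (2), the choice of $x_j$, and (6), every $x\in\mathcal P_j$ satisfies
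$$|x|_j\le\rho|x_j|_j\le\rho(401\kappa+3\xi).$$
Every $x^*\in\mathcal X$ satisfies the hypothesis of (11) with $\rho'=1$. It is therefore within distance $4L\rho(401\kappa+3\xi)$ of the point $\operatorname{sh}_j(x^*)$ in the convex set $\mathcal P_j$. Adding the costs of exploration, OGD, and this approximation gives, for every loss sequence,
$$R(T)\le2GLn+2GL\sqrt T+4\rho GLT(401\kappa+3\xi).\tag{12}$$

Now take $n$ as in the theorem. If $n>T$, the bound $2GLT$ suffices. If $n\le T$, then $T^\nu\ge D^{1/2+\nu}$, so $T\ge D$ and in turn $n\ge D$. The inputs (1) are then valid. Since $\sqrt T\le n$, $T\kappa\le16n$, and $T\xi=1$, the theorem follows from (12). ∎

### Proof of Theorem 3

Fix a constraint $i$, and let $\omega$ have its noise distribution. Assumption 4 implies
$$\mathrm E\min\{|\omega|,16\sigma\}\le\sigma.\tag{13}$$
Except in residual calibration, we use only (13), $\sigma\ge1$, and Assumption 5.

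**Validity.** Let $\tau=16\sigma$ and $F(z)=\mathrm E\psi_\tau(\omega-z)$. By (13), $|F(0)|\le\sigma$ and $\mathbb P(|\omega|\le4\sigma)\ge3/4$. The function $F$ is continuous and nonincreasing, and
$$F(z)-F(z')\ge\tfrac34(z'-z)\quad\text{for }-12\sigma\le z\le z'\le12\sigma.\tag{14}$$
It therefore has a unique zero $\mu(i)$, and $|\mu(i)|\le2\sigma$. With these offsets, the inputs (3) satisfy (5). They are thus valid whenever $D\le n\le T$ and $\|\hat\mu-\mu\|_\infty\le\xi\le2\sigma$. In particular, the default is valid.

**Baseline calibration.** Suppose that $\xi=2\tau\sqrt{\ell/k}\le2\sigma$. By (14), $F(\mu(i)-\xi)\ge3\xi/4$ and $F(\mu(i)+\xi)\le-3\xi/4$. By Hoeffding's inequality, the empirical version of $F$ has the same strict signs at these two points, except with probability $2e^{-9\ell/8}$. It is nonincreasing, so $|\hat\mu(i)-\mu(i)|\le\xi$ with probability at least $1-2e^{-\ell}$.

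**Residual calibration.** The variable $\bar\omega_t=\omega_t(i)-\mu(i)$ has mean $-\mu(i)$ and $p$-th absolute moment at most $(3\sigma)^p$. Hence $X_t=\psi_{\tau'}(\bar\omega_t)/\tau'\in[-1,1]$ satisfies
$$\mathrm E_tX_t^2\le\ell/n,\qquad|\mathrm E_tX_t+\mu(i)/\tau'|\le\ell/n.$$
Thus $\mathrm E_te^{\pm(X_t-\mathrm E_tX_t)}\le e^{\ell/n}$. By Markov's inequality, $|\sum_t(X_t-\mathrm E_tX_t)|\le2\ell$ with probability at least $1-2e^{-\ell}$. In that case,
$$\Big|\frac1n\sum_t\psi_{\tau'}(\bar\omega_t)+\mu(i)\Big|\le\frac{3\tau'\ell}n=9\sigma(\ell/n)^\nu.$$
On the event (7), the residual $y_t(i)-\hat\vartheta_{t,i}^\top\phi_t$ differs from $\bar\omega_t$ by at most $s_t$. By (6), using the residuals adds at most $401\kappa$ to the error. Hence $|\hat\mu(i)-\mu(i)|\le\xi$.

**Part 1.** We give two schedules and use the one with the smaller bound.

The first schedule performs baseline calibration with $k=\lceil(\sigma T)^{2/3}\rceil$ and then runs Algorithm 2 with $n=T-k$. If $T-k<D$, it always plays $0$ instead. Since $\kappa=16\sigma D/\sqrt n$, Lemma 2 gives
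$$R(T)=O\Big(\rho GL\big(k+\sigma D\sqrt T+\sigma T\sqrt{\ell/k}\big)\Big)=\tilde O\Big(\rho GL\big(\sigma d\sqrt T+(\sigma T)^{2/3}\big)\Big).$$

The second schedule uses epochs that end at the rounds $\lfloor T/2^r\rfloor$, for $r=\lfloor\log_2T\rfloor,\dots,0$. The epoch lengths start at $1$, never decrease, and grow by a factor of at most $3$. In epochs shorter than $D$, we play $0$. In each later epoch, we restart Algorithm 2. The first such run uses the default offsets, and every other run uses residual calibration from the preceding epoch.

The short epochs and the first run together last at most $5D$ rounds. By Lemma 2, each remaining epoch has regret $O\big(\rho GL\sigma(D\sqrt T+\ell^\nu T^{1-\nu})\big)$. There are at most $1+\log_2T$ epochs, so
$$R(T)=\tilde O\big(\rho GL\sigma(d\sqrt T+T^{1-\nu})\big).$$
Each schedule fails with probability at most $T(3m+1)e^{-\ell}\le\delta/2$.

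**Part 2.** Let $n=\lceil(\sigma DT)^{2/3}\rceil$, and always play $0$ if $2n>T$. Otherwise $n\ge D$. We perform baseline calibration with $k=n$ and then run Algorithm 3. Here $\xi=O(\kappa)$ and $T\kappa=O(n)$. Adding the calibration cost to (12) gives $R(T)=O(\rho GLn)$, with failure probability at most $3me^{-\ell}\le\delta/2$.

**Part 3.** First play $0$ for $k_0=\lceil2^{13}\ell\rceil$ rounds, or until the game ends. The Dvoretzky–Kiefer–Wolfowitz inequality states that the empirical distribution function of $k_0$ i.i.d. samples has uniform error above $x$ with probability at most $2e^{-2k_0x^2}$ (Massart 1990). So, except with probability $2me^{-\ell}\le\delta/4$, this error is at most $1/128$ for each of the $m$ samples $(|y_t(i)|)_{t\le k_0}$.

Let $\hat s$ be the least number exceeded by at most a $1/64$ fraction of each sample. Then $\mathbb P(|\omega|>\hat s)\le1/32$ for every constraint. Also, $\hat s\le128\sigma$, because $\mathbb P(|\omega|>128\sigma)\le1/128$. Thus $\hat\sigma=\max\{1,2\hat s\}\le256\sigma$ satisfies
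$$\mathrm E\min\{|\omega|,16\hat\sigma\}\le\hat s+\hat\sigma/2\le\hat\sigma,$$
which is (13) for $\hat\sigma$. In the remaining rounds, we run the first schedule of part 1, or the schedule of part 2, with $\hat\sigma$ in place of $\sigma$. Neither schedule uses $\epsilon$. ∎

### Proof of Theorem 4

**Step 1: The instances.** Let $k=d-1$ and write $x=(z,v)\in\mathbb R\times\mathbb R^k$. For an unknown $\beta\in\mathbb R^k$, take the constraints
$$z-\beta^\top v\le1,\qquad-z\le1,\qquad\pm\sqrt k\,v(j)\le1\quad(j\in[k]).$$
The baseline is $0$, and only the first constraint is observed with noise. The losses are $c_t(z,v)=-z+g_t^\top v$. The simultaneous adversary takes $g_t=0$. The reactive adversary takes $g_t=v_t/\|v_t\|$, with $g_t=0$ if $v_t=0$.

If $\|\beta\|\le1/2$, then Assumptions 1–3 hold with the parameters (4). Writing $\bar g=\frac1T\sum_tg_t$, we also have
$$R(T)=\sum_t(1-z_t+g_t^\top v_t)+T\|\beta-\bar g\|_1/\sqrt k.$$
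Safety implies $1-z_t\ge-\beta^\top v_t$. For such $\beta$, a safe run therefore satisfies
$$R(T)\ge\sum_t\big(\|\beta\|_1/\sqrt k-\beta^\top v_t\big)\quad\text{(simultaneous)},\tag{15}$$
$$R(T)\ge\tfrac12\sum_t\|v_t\|+T\|\beta-\bar g\|_1/\sqrt k\quad\text{(reactive)}.\tag{16}$$

Fix a budget $n>0$, with $n=T$ in the simultaneous case, and let $\gamma=\min\{1,k/(16n)\}$. Draw $\beta\sim\mathcal N(0,\alpha^2I)$, where $\alpha\le1/(100\sqrt k)$ is chosen below. Then $\mathbb P(\|\beta\|>1/2)\le1/2500$. We say that a run *fails* if it is unsafe or
$$R(T)\ge\min\{n/2,\ T\alpha\sqrt k/4\}.\tag{17}$$

We may assume that $\|v_t\|\le1$ and $\sum_t\|v_t\|\le n$ always hold. To see this, modify the algorithm to play $0$ forever just before either condition would be broken. When $\|\beta\|\le1/2$, the original algorithm fails on every run that is modified, either because it is unsafe or by (16).

**Step 2: Slow learning forces failure.** Let $\mathcal H_t$ be generated by the player's random seed, the observations before round $t$, and the coins $B_1,\dots,B_{t-1}$ of Step 4 when they are present. Call an observation model *slow* if, given $\mathcal H_t$, the vector $\beta$ is Gaussian with some mean $\hat\beta_t$ and covariance $\Sigma_t\preceq\alpha^2I$, and
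$$\mathrm E\big[\|\hat\beta_{t+1}-\hat\beta_t\|^2\mid\mathcal H_t\big]\le\gamma\alpha^2\|v_t\|.$$
The means form a martingale started at $0$. In a slow model, this gives $\mathrm E\|\hat\beta_t\|^2\le\gamma\alpha^2n\le\alpha^2k/16$ for all $t\le T+1$.

Let $\Lambda=T\alpha\sqrt k$. We use $\mathrm E\|\beta\|_1=\alpha k\sqrt{2/\pi}$ and the Paley–Zygmund inequality $\mathbb P(Y\ge\mathrm EY/2)\ge(\mathrm EY)^2/(4\mathrm EY^2)$, which holds whenever $\mathrm EY>0$.

In the simultaneous case, let $Y$ be the right side of (15). Since $\mathrm E[\beta^\top v_t]=\mathrm E[\hat\beta_t^\top v_t]\le\alpha\sqrt k/4$, we have $\mathrm EY\ge\Lambda/2$. Since $|Y|\le2T\|\beta\|$, we have $\mathrm EY^2\le4\Lambda^2$. Hence $\mathbb P(Y\ge\Lambda/4)\ge1/64$.

In the reactive case, let $Y=T\|\beta-\hat\beta_{T+1}\|_1/\sqrt k$. Then $\mathrm EY\ge\Lambda/2$ and $\mathrm EY^2\le\Lambda^2$, so $\mathbb P(Y\ge\Lambda/4)\ge1/16$. Given $\mathcal H_{T+1}$, the vector $\bar g$ is fixed, and $\beta'=2\hat\beta_{T+1}-\beta$ has the same law as $\beta$. Moreover,
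$$\|\beta-\bar g\|_1+\|\beta'-\bar g\|_1\ge2\|\beta-\hat\beta_{T+1}\|_1.$$
The last term of (16) is therefore at least $\Lambda/4$ with probability at least $1/32$.

In both cases, a slow model satisfies
$$\mathbb P\big(\|\beta\|\le1/2\text{ and the run fails}\big)\ge1/64-1/2500.\tag{18}$$

**Step 3: Gaussian noise.** Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$, and let $\alpha=\min\{\sigma\sqrt\gamma,\ 1/(100\sqrt k)\}$. The posterior is Gaussian, and the expected squared increment of its mean is
$$\frac{\|\Sigma_tv_t\|^2}{v_t^\top\Sigma_tv_t+\sigma^2}\le\frac{\alpha^4\|v_t\|^2}{\sigma^2}\le\gamma\alpha^2\|v_t\|.$$
This model is slow. By (18), some fixed $\beta$ with $\|\beta\|\le1/2$ causes failure with probability above $1/100$. Here $\alpha\sqrt k=\Omega(\min\{1,\sigma d/\sqrt n\})$. The threshold (17) is thus $\Omega(\min\{T,\sigma d\sqrt T\})$ in the simultaneous case. With $n=(\sigma dT)^{2/3}$, it is $\Omega(\min\{T,(\sigma dT)^{2/3}\})$ in the reactive case.

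**Step 4: General noise.** We construct a noise that reveals nothing new in most rounds. Let $B_t$ be a coin with success probability $q_t$. Let $\hat\beta_t$ be the projection of $\beta$ onto the span of $\{v_s:s<t,\ B_s=1\}$, and set
$$r_t=(\beta-\hat\beta_t)^\top v_t,\qquad\omega_t(1)=r_t(1-B_t/q_t).$$
The observation is then
$$y_t(1)=z_t-\hat\beta_t^\top v_t-B_tr_t/q_t.$$
Below, $q_t=0$ occurs only when $v_t=0$, and in that case we set the noise to zero.

First consider the *ideal* choice $q_t=\gamma_t:=\gamma\|v_t\|$. If $B_t=0$, the observation is determined by $\mathcal H_t$. If $B_t=1$, it reveals exactly $\beta^\top v_t$. By induction, the posterior is Gaussian with mean $\hat\beta_t$, and its covariance is $\alpha^2$ times the projection onto the orthogonal complement of the span. Each success adds at most one direction to the span, so the ideal model is slow.

To enforce Assumption 4 for each fixed $\beta$, the *actual* model uses
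$$q_t=\min\big\{1,\ \max\{\gamma_t,\ (2|r_t|/\sigma)^{1/\nu}\}\big\}.$$
This noise has conditional mean zero. It vanishes if $q_t=1$, and otherwise
$$\mathrm E_t|\omega_t(1)|^p\le2|r_t|^pq_t^{1-p}\le\sigma^p.$$

Take $\alpha=\min\{\sigma\gamma^\nu/(2e\sqrt J),\ 1/(100\sqrt k)\}$. Couple the two models by using the same $\beta$, the same seed, and the same uniform variables for the coins. They can first differ in round $t$ only if $q_t>\gamma_t$ and the actual coin succeeds. So they differ with probability at most $\sum_t\mathrm E[q_t\mathbf 1_{\{q_t>\gamma_t\}}]$, where the actual formula for $q_t$ is evaluated along the ideal run.

In the ideal run, given $\mathcal H_t$, we have $|r_t|\le\alpha\|v_t\||N|$ for a standard normal $N$. Let $X=|N|/(e\sqrt J)$. Then $(2|r_t|/\sigma)^{1/\nu}\le\gamma_tX^{1/\nu}$. Since $J\ge1/\nu$,
$$q_t\mathbf 1_{\{q_t>\gamma_t\}}\le\gamma_tX^{1/\nu}\mathbf 1_{\{X>1\}}\le\gamma_tX^J.$$
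Now $\mathrm E|N|^J\le J^{J/2}$ and $\sum_t\gamma_t\le k/16$. The two models thus differ with probability at most $ke^{-J}/16\le1/1600$.

Subtracting this from (18) leaves more than $1/100$, so some fixed $\beta$ with $\|\beta\|\le1/2$ is hard in the actual model. Here
$$\alpha\sqrt k=\Omega\big(J^{-1/2}\min\{1,\sigma d^{1/2+\nu}n^{-\nu}\}\big).$$
Substituting $n=T$ and $n=(\sigma d^{1/2+\nu}T)^{c_\epsilon}$ into (17) proves the two entries in the first row of Table 1.

**Step 5: The dimension-free term.** Take the loss $-z$ and the polytope of Step 1 with $\beta=0$. We now redefine
$$\gamma=\frac1{10T},\qquad\alpha=\tfrac14\min\{1,\ (\sigma^2/T)^{1/3},\ \sigma\gamma^\nu\}.$$
Let $N_t\sim\mathcal N(0,\sigma^2/4)$ and $B_t\sim\mathrm{Bernoulli}(\gamma)$ all be independent. We compare two instances that differ only in the first constraint.

- Instance 0 has the constraint $z\le1$ and the noise $N_t$.
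- Instance 1 has the constraint $(1+\alpha)z\le1$ and the noise $N_t+\alpha(B_t/\gamma-1)$.

Both noises are i.i.d. with mean zero, and their $L_p$ norms are at most $\sigma/2+2\alpha\gamma^{-\nu}\le\sigma$.

Let $A$ be the event that all $z_t\in[-1,1]$ and $\sum_t(1-z_t)<\alpha T/2$. Outside $A$, a run on instance 0 is unsafe or has regret at least $\alpha T/2$. On $A$, some $z_t$ exceeds $1-\alpha/2\ge1/(1+\alpha)$, which is unsafe on instance 1.

With probability at least $0.9$, all $B_t$ vanish. Conditioned on this, instance 1 returns $z_t-\alpha(1-z_t)+N_t$, while instance 0 returns $z_t+N_t$. Stop both processes just before any action that would make $A$ impossible. Up to that time, $\sum_t(1-z_t)^2\le\alpha T$. By the chain rule, the KL divergence between the stopped processes is at most $2\alpha^3T/\sigma^2\le1/32$. Pinsker's inequality then gives
$$\mathbb P^{(0)}(A^c)+\mathbb P^{(1)}(A)\ge1-\tfrac18-\tfrac1{10}\ge\tfrac34,\tag{19}$$
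where the superscript denotes the instance.

On one of the two instances, with probability at least $3/8$, the run is therefore unsafe or has regret at least
$$\alpha T/2=\Omega\big(\min\{T,\ (\sigma T)^{2/3},\ \sigma T^{1-\nu}\}\big).$$
Taking the larger of this bound and the simultaneous bound of Step 3 completes the second row of Table 1. ∎

### Proof of Theorem 5

For part 1, repeat Step 5 with $\alpha=\frac14\min\{1,(\sigma^2/T)^{1/3}\}$. Instance 1 still satisfies Assumptions 1–5 for some finite $c$, and (19) still holds. Safety on instance 1 gives $\mathbb P^{(1)}(A)\le0.1$, so $\mathbb P^{(0)}(A^c)\ge0.65$. Safety on instance 0 then implies $R(T)\ge\alpha T/2$ with probability at least $0.55$.

For part 2, remove the noise from instance 0. Give instance 1 the constraint $\frac54z\le1$ and the bounded, conditionally centered noise $\frac14\psi_1(z_t)(B_t/\gamma-1)$. With probability at least $0.8$, the run on instance 1 is safe and all $B_t$ vanish. On this event, $z_t\in[-1,4/5]$ and $y_t(1)=z_t$ in every round. The run then coincides with the run on instance 0 under the same seed, where the regret is at least $T/5$. ∎

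## Conclusion and Future Work

We have determined, up to logarithmic factors, the minimax regret of SOCO with heavy-tailed noises for two adversaries and two noise models. We have also identified what can be achieved without prior information on the noise.

Three questions remain open. First, our dimension-optimal algorithms take time exponential in $d$, and their efficient versions lose a factor $\sqrt d$. Second, Algorithm 2 evaluates each loss at several safe points, and we do not know whether one gradient per round suffices for the same bound. Third, our lower bound for general noise lets the distribution depend on the past, as Assumption 4 permits. We have not determined the optimal dependence on $d$ when the distribution may depend only on the current action.
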